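# The Discrete Maximum Principle under Convexity along a Single Trajectory: A Stable Homotopy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider discrete optimal control problems with equality constraints at the endpoint whose velocity sets are convex only along the optimal trajectory. After the initial step, the control sets are assumed compact and the control producing each step of this trajectory is assumed unique. We give a stable homotopy condition on the control-to-velocity maps that implies the maximum principle. For semialgebraic maps, the condition is also necessary for the principle to hold in all problems with these maps whose endpoint data are continuous and differentiable at the optimal point. The answer depends on the horizon. For the quadratic Hopf map at the zero control, the principle holds if at most three steps follow the initial one or there are at most eleven constraints, and it can fail for four steps and twelve constraints. For interior reference velocities, we determine the semialgebraic maps for which it holds at every horizon.

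## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

In discrete time, the maximum principle needs a convexity assumption, and it is useful to know how little convexity is enough. We study this question for the problem

$$
\begin{gathered}
\varphi(x(N+1))\to\min,\qquad g(x(N+1))=0,\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t=0,\dots,N,\qquad x(0)=x_0.
\end{gathered}\tag{1}
$$

Here $U(t)\subset\mathbb R^{m_t}$, $f(t,\cdot,\cdot):\mathbb R^n\times U(t)\to\mathbb R^n$, $\varphi:\mathbb R^n\to\mathbb R$, and $g:\mathbb R^n\to\mathbb R^r$.

A pair $(x,u)$ satisfying all constraints in (1) is an *admissible process*. An admissible process $(\bar x,\bar u)$ is *optimal* if no admissible process whose trajectory is sufficiently close to $\bar x$ gives a smaller value of $\varphi$.

The classical theorems for constrained problems assume that the velocity sets $f(t,x,U(t))$ are convex for all $x$, or for all $x$ near $\bar x(t)$ [1, 2]. Convexity was later replaced by directional, local, or generalized convexity [3–5], and there is a version on manifolds [6]. Mingaleeva and Shvartsman [7, Theorem 1] observed that, for a free endpoint, convexity is needed only at $x=\bar x(t)$ and that $f$ may be merely continuous in $u$. Further results for a free endpoint are given in [8].

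The proof in [7] varies one step at a time. Under endpoint constraints, several steps must be varied together, and the later ones start off the optimal trajectory, where nothing is convex. We therefore ask: *for which parametrizations of the velocity sets by the control, and for how many steps, does the maximum principle remain valid?*

Our answer uses essential maps. Their role in solving perturbed equations is well known; see [9] for the stable theory and [10, Lemma 3.3] for a criterion close to Lemma 1 below. Products of essential maps were studied in [11]. Powers of the Hopf map arise from products of equations in Bauer's connected sum theorem [12], which suggested Theorem 3. To our knowledge, neither an exact criterion of this kind nor its dependence on the horizon has been found before for the maximum principle.

Let $|\cdot|$ be the maximum norm, $\|\cdot\|$ the Euclidean norm, $B(y,\delta)$ the closed cube $\{y':|y'-y|\le\delta\}$, and $I=[-1,1]$. We make the following assumptions about the optimal process.

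**(A1)** The functions $f(t,\cdot,\cdot)$, $\varphi$, and $g$ are continuous, and $\varphi$ and $g$ are differentiable at $\bar x(N+1)$. For each $t\ge1$, there is a matrix $f_x(t)$ such that

$$
f(t,x,u)-f(t,\bar x(t),u)=f_x(t)(x-\bar x(t))+o(|x-\bar x(t)|)\quad\text{as }(x,u)\to(\bar x(t),\bar u(t)).
$$

**(A2)** The sets $f(t,\bar x(t),U(t))$, $t=0,\dots,N$, are convex.

**(A3)** For $t\ge1$, the set $U(t)$ is compact, and $\bar u(t)$ is its only point taking $\bar x(t)$ to $\bar x(t+1)$.

The expansion in (A1) holds whenever $f_x$ exists and is continuous. It asks somewhat more than [7], since several controls will vary at once, but it involves no smoothness in $u$.

Set $H(t,x,u,p)=p^Tf(t,x,u)$. The *maximum principle* asserts that there exist $\lambda\ge0$ and $\mu\in\mathbb R^r$, not both zero, for which the solution of

$$
p(t)=f_x^T(t)p(t+1),\quad t=1,\dots,N,\qquad p(N+1)=-\lambda\varphi_x(\bar x(N+1))-g_x^T(\bar x(N+1))\mu\tag{2}
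$$

satisfies

$$
H(t,\bar x(t),\bar u(t),p(t+1))=\max_{u\in U(t)}H(t,\bar x(t),u,p(t+1)),\qquad t=0,\dots,N.\tag{3}
$$

Choosing coordinates in the affine hull of each velocity set, write

$$
f(t,\bar x(t),u)-\bar x(t+1)=E_tF_t(u),
$$

where $E_t$ is an injective $n\times k_t$ matrix and $C_t=F_t(U(t))\subset\mathbb R^{k_t}$ is convex with nonempty interior. We call $(F_1,\dots,F_N)$ the *type* of the process. Thus a type is a list of continuous maps of compact sets onto convex bodies, each map having exactly one zero. The map $F_0$ is omitted because $u(0)$ acts only through $x(1)$.

We say that the maximum principle is *valid for a type* if it holds at every optimal process of that type satisfying (A1)–(A3). The dimensions $n$ and $r$, the initial step, the endpoint data, and the behavior of $f$ off the trajectory are arbitrary.

Put $F=F_1\times\dots\times F_N$, $U=\prod_{t\ge1}U(t)$, $C=\prod_{t\ge1}C_t$, and $k=\sum_{t\ge1}k_t$. For $y\in\mathbb R^k$ and $\delta>0$, let

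$$
X=\{u\in U:|F(u)-y|\le\delta\},\qquad A=\{u\in U:|F(u)-y|=\delta\}.
$$

The function $(F-y)/\delta$ induces a pointed map

$$
X/A\to I^k/\partial I^k=S^k.\tag{4}
$$

If $A$ is empty, then $X/A$ means $X$ with a base point added. Denote the stable homotopy class of (4) by $[F;y,\delta]$. It is zero if and only if some suspension of (4) is null-homotopic. Since cubes are products, it is the smash product of the classes $[F_t;y_t,\delta]$.

**Theorem 1.** *The maximum principle is valid for the type $(F_1,\dots,F_N)$ if*

$$
\begin{gathered}
\text{for each }c\in\operatorname{int}C\text{ there is a }\rho>0\text{ such that}\\
[F;\varepsilon c,\varepsilon\rho]\ne0\text{ for arbitrarily small }\varepsilon>0.
\end{gathered}\tag{5}
$$

*If the maps $F_t$ are semialgebraic, then condition (5) is also necessary.*

In the problem that proves necessity, $f$ is affine in $x$ and $\varphi$ is linear, while $g$ is only claimed to have the regularity in (A1). The theorem thus settles, for semialgebraic types, what can be concluded from the velocity maps along the trajectory alone. The classical theorems use additional information off the trajectory.

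Condition (5) holds, for instance, if each $F_t$ has a continuous right inverse near zero in $C_t$, since the identity of $S^k$ then factors through (4). If (A3) fails, the sufficiency part can be applied to any compact subsets of the $U(t)$ that satisfy (A3) and are mapped onto convex neighborhoods of zero in $C_t$. Condition (3) then extends to $U(t)$ by convexity.

The criterion is simplest when $k_t\ge1$ and $0\in\operatorname{int}C_t$ for all $t\ge1$. We call such types *interior*. For them, (3) says that $H$ is constant on $U(t)$ for $t\ge1$, which is the singular situation addressed by the second-order condition in [7].

Let $F_t$ be semialgebraic. For small $\tau>0$, the set $D_t=\{u\in U(t):\|u-\bar u(t)\|\le\tau\}$ is a cone over the compact polyhedron $L_t=\{u\in U(t):\|u-\bar u(t)\|=\tau\}$ [13, Secs. 9.2, 9.3]. Define the *index* $\alpha(F_t)$ as the stable class of the suspension of

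$$
F_t/\|F_t\|:L_t\to S^{k_t-1}.
$$

If $\bar u(t)\in\operatorname{int}U(t)$, then the index lies in the stable homotopy group of spheres $\pi^s_{m_t-k_t}$. For $m_t=k_t$, it is the local degree.

**Theorem 2.** *The maximum principle is valid for an interior semialgebraic type if and only if*

$$
\alpha(F_1)\wedge\dots\wedge\alpha(F_N)\ne0.
$$

A product of nonzero classes can vanish, so the criterion cannot be checked one step at a time. To see this, identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary quaternions. On the unit ball of $\mathbb R^4$, consider

$$
h_j(u)=\|u\|^{2j}\,u\,\mathbf i\,u^*,\qquad j=0,1,\dots,
$$

where $u^*$ is the conjugate of $u$. For example, $h_0(u)$ is a thrust of magnitude $\|u\|^2$ along a fixed axis of a body with attitude $u/\|u\|$. Each $h_j$ maps onto the unit ball of $\mathbb R^3$ and restricts to the Hopf fibration on the unit sphere. Its index is the generator $\eta$ of $\pi_1^s$. We use the classical facts [14]

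$$
2\eta=0,\qquad\eta^3\ne0,\qquad\pi_{15}(S^{11})=\pi_4^s=0.
$$

**Example 1.** Let $F_1=h_0$, and let $F_2(z)=z^q$, $q\ge1$, on the unit disk of $\mathbb C$. The principle is valid for each map separately. The product of the indices is $q\eta$. Hence it is valid for the type $(F_1,F_2)$ if and only if $q$ is odd.

For the Hopf map itself, we can find the exact range of validity, and the failure occurs with smooth data.

**Theorem 3.** *Fix $j\ge0$, and consider optimal processes of type $(h_j,\dots,h_j)$ satisfying (A1)–(A3).*

(a) *If $N\le3$ or $r\le11$, then the maximum principle holds.*

(b) *If $N\ge4$ and $r\ge12$, then there is a problem with polynomial $f$ and $\varphi$ and with $g\in C^1$ in which it fails at a globally optimal process of this type. For all sufficiently large $j$, the function $g$ can be taken polynomial as well.*

The last theorem describes long horizons. It involves the Morava $K$-theories $K(i)$, $0\le i\le\infty$, a family of homology theories defined for each prime. Here $K(0)$ is rational homology and $K(\infty)$ is homology modulo the prime.

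**Theorem 4.** *Consider an interior semialgebraic type with $F_1=\dots=F_N$.*

(a) *The maximum principle is valid for every $N$ if and only if $\alpha(F_1)$ induces a nonzero map in $K(i)$ for some prime and some $i$.*

(b) *If $\bar u(1)\in\operatorname{int}U(1)$, then this happens if and only if $m_1=k_1$ and the local degree of $F_1$ is nonzero.*

*In all other cases, the principle is invalid for every sufficiently large $N$.*

Thus, in case (b), a control with more parameters than the dimension of its velocity set always loses the principle at a finite horizon. For general control sets, ordinary cohomology does not decide the question.

**Example 2.** Let $L$ be a polyhedron homotopy equivalent to $S^4\cup_2e^5$. The generator of $\pi_4(S^3)=\mathbb Z/2$ extends to a map $\psi:L\to S^3$. After subdivision, take $\psi$ to be a simplicial map onto $\partial I^4$. Let $U(1)$ be the cone over $L$ and $F_1$ the conical extension of $\psi$. Then $F_1$ is piecewise linear with image $I^4$.

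Since $H^3(L)=0$ for all coefficient groups, the index is zero in ordinary cohomology. However, the mapping cone of $\psi$ has cells in dimensions 3, 5, and 6, and $Q_1=Sq^1Sq^2+Sq^2Sq^1$ is nonzero on its bottom class. The operation $Q_1$ is the first differential in the Atiyah–Hirzebruch spectral sequence for $K(1)$ at the prime 2 [15]. The reduced $K(1)$-cohomology of the mapping cone therefore has rank 1. It would have rank 3 if $\psi$ induced zero. By Theorem 4, the principle is valid for every $N$.

## 2. PROOF OF THE MAIN RESULTS

Let $\pi_{y,\delta}:\mathbb R^k\to S^k$ be the map that rescales $B(y,\delta)$ to $I^k$ and sends the complement of its interior to the base point. Put $\pi=\pi_{0,1}$.

Let $X$ be a subset of a Euclidean space, $A$ a closed subset of $X$, and $\Theta:(X,A)\to(I^k,\partial I^k)$ a continuous map of pairs. We call $\Theta$ *null* if $\pi\Theta$ is homotopic to the constant map relative to $A$. Denote by $\Theta_d$ the map $\Theta\times\mathrm{id}$ of the pair

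$$
(X_d,A_d)=\bigl(X\times I^d,\ (A\times I^d)\cup(X\times\partial I^d)\bigr)
$$

into $(I^{k+d},\partial I^{k+d})$. Then $[F;y,\delta]=0$ means that $\Theta_d$ is null for some $d$, where $\Theta=(F-y)/\delta$.

**Lemma 1.**

(a) *If $B(y',\delta')\subset B(y,\delta)$ and $[F;y,\delta]\ne0$, then $[F;y',\delta']\ne0$.*

(b) *Let $[F;y,\delta]\ne0$ and $d\ge0$. If $w:F^{-1}(B(y,\delta))\times[-\delta,\delta]^d\to\mathbb R^{k+d}$ is continuous and $|w|<\delta$, then the equation $(F(u)-y,z)=w(u,z)$ has a solution.*

(c) *If $\Theta$ is null, then the restriction of $\Theta_1$ to $A_1$ extends to a continuous map $X_1\to\partial I^{k+1}$.*

**Proof.** (a) Move $(y,\delta)$ linearly to $(y',\delta')$. All intermediate cubes lie in $B(y,\delta)$, so $[F;y,\delta]$ is represented by $\pi_{y',\delta'}F$ on $X/A$. This map factors through the map (4) for the smaller cube.

(b) Suppose that there is no solution. After rescaling, $\Theta_d-w$ has no zeros and $|w|<1$. By compactness, there is a $\beta\in(0,1)$ such that $|\Theta_d-w|\ge\beta$ on $X_d$ and $|\Theta_d-sw|\ge\beta$ on $A_d$ for $0\le s\le1$. Then $\pi_{0,\beta}(\Theta_d-sw)$ is a homotopy, relative to $A_d$, from $\pi_{0,\beta}\Theta_d\simeq\pi\Theta_d$ to the constant map. This contradicts $[F;y,\delta]\ne0$.

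(c) Let $\pi':\partial I^{k+1}\to S^k$ equal $\pi$ on the face $I^k\times\{-1\}$ and be constant on the other faces. This is a homotopy equivalence. On $A_1$, the map $\pi'\Theta_1$ equals $\pi\Theta$ on $X\times\{-1\}$ and is constant elsewhere. A null-homotopy of $\pi\Theta$ therefore extends it to $X\times I$. Composing with a homotopy inverse of $\pi'$, we see that a map homotopic to $\Theta_1|_{A_1}$ extends to $X_1$. By Borsuk's homotopy extension theorem [16, Ch. VI], so does $\Theta_1|_{A_1}$. ∎

We next linearize the problem. From now on, $u=(u(1),\dots,u(N))\in U$. The trajectory depends continuously on $y_0=F_0(u(0))\in C_0$ and on $u$. Set

$$
Y=(y_0,y_1,\dots,y_N)=(y_0,F(u))\in\widehat C:=C_0\times C.
$$

**Lemma 2.** *Suppose that the maximum principle fails at an optimal process satisfying (A1)–(A3). Then there exist a point $\hat c=(c_0,c)\in\operatorname{int}\widehat C$, a coordinate subspace $V\subset\mathbb R^{k_0+k}$ of dimension $r$, a continuous map $w:C_0\times U\to V$, and a number $\rho_0>0$ with the following property. For each $\rho\in(0,\rho_0]$ and all sufficiently small $\varepsilon>0$, one has $B(\varepsilon\hat c,\varepsilon\rho)\subset\widehat C$, and*

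$$
|w|<\varepsilon\rho,\qquad Y-\varepsilon\hat c\ne w\qquad\text{whenever }|Y-\varepsilon\hat c|\le\varepsilon\rho.\tag{6}
$$

**Proof.** By (A3), $Y\to0$ implies $u\to\bar u$. Hence (A1) and induction on $t$ give

$$
x(t+1)-\bar x(t+1)=\sum_{s=0}^t\Phi(t+1,s+1)E_sy_s+o(|Y|),
$$

where $\Phi(t,s)=f_x(t-1)\cdots f_x(s)$ and $\Phi(s,s)$ is the identity matrix. Consequently,

$$
\varphi(x(N+1))-\varphi(\bar x(N+1))=\ell(Y)+o(|Y|),\qquad g(x(N+1))=\Lambda Y+R(y_0,u).
$$

Here $\ell$ and $\Lambda$ are linear, $R$ is continuous, and $R=o(|Y|)$. By (2),

$$
\lambda\ell(Y)+\mu^T\Lambda Y=-\sum_{t=0}^Np^T(t+1)E_ty_t.
$$

Since $0\in C_t$ for every $t$, condition (3) is equivalent to

$$
\lambda\ell(Y)+\mu^T\Lambda Y\ge0\quad\text{for all }Y\in\widehat C.\tag{7}
$$

If $\Lambda$ were not surjective, then (7) would hold with $\lambda=0$ and a nonzero $\mu$ orthogonal to its range. If the convex set $(\ell,\Lambda)(\operatorname{int}\widehat C)$ missed the ray $\{(s,0):s<0\}$, then separation would give (7) with $\lambda\ge0$ and $(\lambda,\mu)\ne0$. Thus $\Lambda$ is surjective, and there is a point $\hat c\in\operatorname{int}\widehat C$ with $\Lambda\hat c=0$ and $\ell(\hat c)<0$.

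Choose $\rho_0$ so that $B(\hat c,\rho_0)\subset\widehat C$ and $\ell<0$ on this cube. By convexity, $B(\varepsilon\hat c,\varepsilon\rho_0)\subset\widehat C$ for $\varepsilon\le1$. Choose $r$ independent columns of $\Lambda$, let $V$ be the corresponding coordinate subspace, and put $w=-(\Lambda|_V)^{-1}R$.

If $|Y-\varepsilon\hat c|\le\varepsilon\rho$, then $Y=O(\varepsilon)$ and $w=o(\varepsilon)$ uniformly. This proves the first relation in (6). If, in addition, $Y=\varepsilon\hat c+w$, then

$$
g(x(N+1))=\Lambda w+R=0,
$$

so the process is admissible. Its trajectory is within $O(\varepsilon)$ of $\bar x$, and the increment of its cost is at most $\varepsilon\max_{B(\hat c,\rho_0)}\ell+o(\varepsilon)$. This is negative for small $\varepsilon$, contrary to optimality. ∎

**Proof of Theorem 1.** *Sufficiency.* Suppose that the principle fails, and apply Lemma 2. By (5) and Lemma 1(a), there is a $\rho\le\rho_0$ such that $[F;\varepsilon c,\varepsilon\rho]\ne0$ for arbitrarily small $\varepsilon$. Lemma 1(b), with $d=k_0$ and $z=y_0-\varepsilon c_0$, then gives a solution of $Y-\varepsilon\hat c=w$ that contradicts (6).

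*Necessity.* Suppose that (5) fails. Then there is a point $c\in\operatorname{int}C$ such that, for every $\rho>0$, the class $[F;\varepsilon c,\varepsilon\rho]$ vanishes for all small $\varepsilon$. We first choose the null-homotopies continuously in $\varepsilon$.

Consider the semialgebraic set

$$
\{(\rho,\varepsilon,u):\ \rho>0,\ \varepsilon>0,\ u\in U,\ |F(u)-\varepsilon c|\le\varepsilon\rho\}
$$

and its subset on which the last inequality is an equality. By Hardt's theorem [13, Sec. 9.3], the projection of this pair onto $(\rho,\varepsilon)$ is trivial over each piece of a finite semialgebraic partition of the quadrant. By cylindrical decomposition [13, Sec. 2.3], one piece contains a region

$$
\Omega=\{0<\rho<\rho_1,\ 0<\varepsilon<\gamma(\rho)\},
$$

where $\gamma$ is continuous and positive. Let $(X,A)$ be the part of the pair over $\Omega$, and let $\Theta=(F(u)-\varepsilon c)/(\varepsilon\rho)$ on $X$.

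The region $\Omega$ is contractible and contains a point at which the class vanishes. Contracting $\Omega$ to this point deforms $\Theta$, as a map of pairs, into a map that factors through its restriction to the fiber over that point. Hence $\Theta_{d-1}$ is null for some $d\ge1$. By Lemma 1(c), there is a continuous map $G:X_d\to\partial I^{k+d}$ equal to $\Theta_d$ on $A_d$.

The function $\rho\mapsto(\rho/\rho_1)\min_{[\rho,\rho_1/2]}\gamma$ on $(0,\rho_1/2]$ is continuous, strictly increasing, and smaller than $\gamma$, and it tends to zero as $\rho\to0$. Its inverse $\rho(\varepsilon)$, $0<\varepsilon\le\varepsilon_0$, satisfies $(\rho(\varepsilon),\varepsilon)\in\Omega$ and $\rho(\varepsilon)\to0$. Put $\delta(\varepsilon)=\varepsilon\rho(\varepsilon)=o(\varepsilon)$.

For $0<\varepsilon\le\varepsilon_0$, $u\in U$, and $z\in\mathbb R^d$, write $v=(F(u)-\varepsilon c,z)$ and set

$$
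\omega(\varepsilon,u,z)=
\begin{cases}
\delta(\varepsilon)\,G\bigl(\rho(\varepsilon),\varepsilon,u,z/\delta(\varepsilon)\bigr)-v&\text{if }|v|\le\delta(\varepsilon),\\
0&\text{if }|v|\ge\delta(\varepsilon).
\end{cases}
$$

The two expressions agree for $|v|=\delta(\varepsilon)$. Thus $\omega$ is continuous, and

$$
|\omega|\le2\delta(\varepsilon),\qquad(F(u)-\varepsilon c,z)+\omega(\varepsilon,u,z)\ne0.\tag{8}
$$

Put $\delta(\varepsilon)=\delta(\varepsilon_0)$ for $\varepsilon>\varepsilon_0$. Applying the Tietze theorem to $\omega/\delta$, extend $\omega$ to all $\varepsilon>0$, $u$, and $z$, keeping the bound in (8).

We now construct the problem. The state is

$$
x=(\varepsilon,z,y,\xi),\qquad y=(y_1,\dots,y_N),\qquad\xi=(\xi_1,\dots,\xi_N),
$$

where $y_t\in\mathbb R^{k_t}$ and $\xi_t\in\mathbb R^{m_t}$, and $x_0=0$. The initial step selects $(\varepsilon,z)\in U(0)=[0,\varepsilon_0]\times I^d$ and leaves the other coordinates zero. Step $t\ge1$ changes only two blocks:

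$$
y_t\mapsto F_t(u(t)),\qquad\xi_t\mapsto\varepsilon u(t).\tag{9}
$$

Therefore $x(N+1)=(\varepsilon,z,F(u),\varepsilon u)$. Set

$$
\varphi(x)=-\varepsilon,\qquad g(x)=(y-\varepsilon c,z)+\omega(\varepsilon,\xi/\varepsilon,z),
$$

with the last term omitted for $\varepsilon\le0$. By the bound in (8), $g$ is continuous everywhere and differentiable at the origin.

Take $\bar u(0)=0$, and let $\bar u(t)$ be the zero of $F_t$. Then $\bar x\equiv0$, and this process satisfies (A1)–(A3) and has the prescribed type. By (8), every admissible process has $\varepsilon=0$. Hence $(\bar x,\bar u)$ is globally optimal.

Condition (7) reads

$$
-\lambda\varepsilon+\mu^T(y-\varepsilon c,z)\ge0\quad\text{on }U(0)\times C.
$$

For small $\varepsilon>0$, the point $(\varepsilon,0,\varepsilon c)$ is interior to this set. Substituting it gives $\lambda=0$. The remaining linear function attains its minimum at an interior point, so $\mu=0$. Thus the principle fails, and the proof is complete. ∎

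**Proof of Theorem 2.** For an interior type, (5) holds if and only if $[F;0,\delta]\ne0$ for some $\delta>0$. One implication follows by taking $c=0$, and the other follows from Lemma 1(a). Let $X_t^\delta/A_t^\delta$ be the domain of the map (4) representing $[F_t;0,\delta]$.

Fix a small $\tau$, and take $\delta$ so small that $|F_t|>\delta$ outside $D_t\setminus L_t$ for all $t$. Then

$$
\pi_{0,\delta}F_t:D_t/L_t\to S^{k_t}
$$

represents $\alpha(F_t)$. Indeed, $F_t$ is linearly homotopic, relative to $L_t$, to the conical extension of $F_t|_{L_t}$. This representative factors through $[F_t;0,\delta]$ by the collapse $D_t/L_t\to X_t^\delta/A_t^\delta$. Taking smash products, we see that a nonzero product of indices implies $[F;0,\delta]\ne0$.

Conversely, let $\delta>0$ be given. Choose a small $\tau$ such that $|F_t|<\delta$ on $D_t$ for all $t$. Then choose $\delta'<\delta$ such that $|F_t|>\delta'$ outside $D_t\setminus L_t$. As in Lemma 1(a), the class $[F_t;0,\delta]$ is represented by $\pi_{0,\delta'}F_t$. This map factors through $\alpha(F_t)$ by the collapse $X_t^\delta/A_t^\delta\to D_t/L_t$. Hence a zero product of indices implies $[F;0,\delta]=0$ for every $\delta$. It remains to apply Theorem 1. ∎

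**Proof of Theorem 3.** (a) Suppose that the principle fails, and apply Lemma 2 with $\rho=\rho_0$. Write $V=V_0\times\dots\times V_N$, and let

$$
J=\{t\ge1:V_t=\mathbb R^3\}.
$$

The set $J$ has at most $\min(N,r/3)$ elements, hence at most three.

If $t\ge1$ and $t\notin J$, then the set $\{sc_t+z:s\ge0,\ z\in V_t\}$ lies in a closed half-space of $\mathbb R^3$ with the origin on its boundary. The Hopf fibration has a section $\sigma$ over the corresponding hemisphere. The formula

$$
s_t(y)=\|y\|^{1/(2j+2)}\sigma(y/\|y\|),\qquad s_t(0)=0,
$$

gives a continuous right inverse of $h_j$ on the corresponding unit half-ball.

For $t\notin J$, including $t=0$, introduce parameters $z_t\in V_t$ with $|z_t|\le\varepsilon\rho$. Put $y_0=\varepsilon c_0+z_0$, and put $u(t)=s_t(\varepsilon c_t+z_t)$ for the other $t\notin J$. Then $Y-\varepsilon\hat c\in V$, and the equation $Y-\varepsilon\hat c=w$ becomes the following equation in $V$:

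$$
\bigl((h_j(u(t))-\varepsilon c_t)_{t\in J},\ (z_t)_{t\notin J}\bigr)=w.
$$

If $J$ is empty, this equation is solvable by Brouwer's theorem. Otherwise, $\eta^{|J|}\ne0$. By the proof of Theorem 2, the product of $|J|$ copies of $h_j$ has a nonzero class over some cube centered at zero. Lemma 1(a), (b) then gives a solution for all small $\varepsilon$. In both cases, we contradict (6).

(b) First let $N=4$ and $r=12$. Put

$$
\Gamma_j=h_j\times h_j\times h_j\times h_j:\mathbb R^{16}\to\mathbb R^{12},
$$

with $h_j$ defined by the same formula on all of $\mathbb R^4$. This map is homogeneous of degree $q=2j+2$. In both spaces, let $\|\cdot\|_*$ be the largest Euclidean norm of the four blocks, so that $\|\Gamma_j(v)\|_*=\|v\|_*^q$.

Since $\pi_{15}(S^{11})=0$, the restriction of $\Gamma_j$ to $\{\|v\|_*=1\}$ extends without zeros to $\{\|v\|_*\le1\}$. Hence there is a continuous map $W_j$, vanishing for $\|v\|_*\ge1$, such that $\Gamma_j+W_j$ is bounded away from zero. Approximating $W_j$ uniformly, we obtain a compactly supported $C^\infty$ map $W$ such that

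$$
\Gamma_j(v)+W(v)\ne0\quad\text{for all }v\in\mathbb R^{16}.\tag{10}
$$

Use the system (9) with $F_t=h_j$, without the variable $z$, and with $U(0)=I$. Its right-hand side is polynomial. Set

$$
\varphi(x)=-\varepsilon,\qquad g(x)=y+\varepsilon^{2q}W(\xi/\varepsilon^3),\tag{11}
$$

where the last term is zero for $\varepsilon=0$. With $v=\xi/\varepsilon^3$, the derivatives of this term with respect to $\xi$ and $\varepsilon$ are

$$
\varepsilon^{2q-3}W'(v)\qquad\text{and}\qquad\varepsilon^{2q-1}\bigl(2qW(v)-3W'(v)v\bigr).
$$

Both tend to zero uniformly as $\varepsilon\to0$. Thus $g\in C^1$, and its linear part at the origin is $y$.

For any control with $\varepsilon\ne0$, homogeneity and (10) give

$$
g(x(5))=\Gamma_j(u)+\varepsilon^{2q}W(u/\varepsilon^2)=\varepsilon^{2q}(\Gamma_j+W)(u/\varepsilon^2)\ne0.
$$

So the zero process is globally optimal. Condition (7) requires $-\lambda\varepsilon+\mu^Ty\ge0$ in a neighborhood of the origin, which forces $\lambda=0$ and $\mu=0$.

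To make $g$ polynomial, take $\beta\in(0,1]$ with $\|\Gamma_0+W_0\|_*\ge\beta$ everywhere. Choose a polynomial map $P$ with $\|P-W_0\|_*<\beta/2$ for $\|v\|_*\le3$. Note that

$$
\|\Gamma_0(v)+4^{-j}\Gamma_j(v)\|_*=\bigl(1+(\|v\|_*/2)^{2j}\bigr)\|v\|_*^2.\tag{12}
$$

For large $j$, the map $\Gamma_0+4^{-j}\Gamma_j+P$ has no zeros. Indeed, for $\|v\|_*\le1$, its norm is at least $\beta/2-4^{-j}>0$. For $1\le\|v\|_*\le3$, the quantity (12) is at least 1, while $\|P\|_*<1/2$. For $\|v\|_*\ge3$, the quantity (12) is at least $\|v\|_*^{2j/3}$, which exceeds $\|P(v)\|_*$ on this whole region once $j$ is large.

Thus (10) holds for the polynomial map $W=4^j(\Gamma_0+P)$, whose degree is bounded independently of $j$. If also $2q\ge3\deg W+2$, then the last term in (11) is a polynomial divisible by $\varepsilon^2$. The preceding argument applies unchanged.

For $N>4$, add steps (9) whose variables do not enter $g$. For $r>12$, add a component $z\in I^{r-12}$ to the initial control and to the state, together with the constraint $z=0$. Neither change affects the argument. ∎

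**Proof of Theorem 4.** Put $\alpha=\alpha(F_1)$. By Theorem 2, the principle is valid at horizon $N$ if and only if $\alpha^{\wedge N}\ne0$. If one power vanishes, then so do all higher powers. This gives the last assertion.

(a) If $K(i)_*\alpha\ne0$, then all powers of $\alpha$ are nonzero by the Künneth isomorphism for $K(i)$.

For the converse, we use the nilpotence theorem of Devinatz, Hopkins, and Smith [17] in the form given in [18, Theorem 3(iii)]. It states that a map from a finite spectrum to a spectrum localized at a prime has a vanishing smash power if and only if it induces zero in all $K(i)$, $0\le i\le\infty$, at that prime.

Suppose that $\alpha$ induces zero in every $K(i)$ at every prime. The groups of stable maps between finite complexes are finitely generated. Since $\alpha$ is zero in rational homology, it has finite order, and so it vanishes after localization at all but finitely many primes. At each remaining prime, some power of $\alpha$ vanishes by the cited theorem. A common power vanishes after localization at every prime and is therefore zero.

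(b) Here $\alpha\in\pi^s_{m_1-k_1}$. This group is zero for $m_1<k_1$. For $m_1=k_1$, the class $\alpha$ is an integer, the local degree, and all its powers are nonzero exactly when it is nonzero. For $m_1>k_1$, some power of $\alpha$ vanishes by Nishida's theorem [19], which states that every element of positive degree in $\pi_*^s$ is nilpotent. ∎

## REFERENCES

1. Halkin, H., A Maximum Principle of the Pontryagin Type for Systems Described by Nonlinear Difference Equations, *SIAM J. Control*, 1966, vol. 4, pp. 90–111.
2. Ioffe, A.D. and Tikhomirov, V.M., *Theory of Extremal Problems*, Amsterdam: North-Holland, 1979.
3. Holtzman, J.M., Convexity and the Maximum Principle for Discrete Systems, *IEEE Trans. Automat. Control*, 1966, vol. 11, pp. 30–35.
4. Vinter, R.B., Optimality and Sensitivity of Discrete Time Processes, *Control Cybernet.*, 1988, vol. 17, pp. 191–211.
5. Tamminen, E.V., Strong Lagrange Duality and the Maximum Principle for Nonlinear Discrete Time Optimal Control Problems, *ESAIM Control Optim. Calc. Var.*, 2019, vol. 25, art. 20.
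6. Kipka, R. and Gupta, R., The Discrete-Time Geometric Maximum Principle, arXiv:1707.03873.
7. Mingaleeva, Z.T. and Shvartsman, I.A., Second-Order Necessary Optimality Conditions for a Discrete Optimal Control Problem, *Differ. Equ.*, 2014, vol. 50, no. 12.
8. Mardanov, M.J. and Melikov, T.K., On Necessary Optimality Conditions for Discrete Control Systems, *Bull. Irkutsk State Univ. Ser. Math.*, 2020, vol. 31, pp. 49–61.
9. Nirenberg, L., *Topics in Nonlinear Functional Analysis*, New York: Courant Institute, 1974.
10. Franek, P. and Krčál, M., Robust Satisfiability of Systems of Equations, arXiv:1402.0858.
11. Holsztyński, W., On the Product and Composition of Universal Mappings of Manifolds into Cubes, *Proc. Amer. Math. Soc.*, 1976, vol. 58, pp. 311–314.
12. Bauer, S., A Stable Cohomotopy Refinement of Seiberg–Witten Invariants: II, *Invent. Math.*, 2004, vol. 155, pp. 21–40.
13. Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Berlin: Springer, 1998.
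14. Toda, H., *Composition Methods in Homotopy Groups of Spheres*, Princeton: Princeton Univ. Press, 1962.
15. Yagita, N., On the Steenrod Algebra of Morava $K$-Theory, *J. London Math. Soc.*, 1980, vol. 22, pp. 423–438.
16. Hurewicz, W. and Wallman, H., *Dimension Theory*, Princeton: Princeton Univ. Press, 1941.
17. Devinatz, E.S., Hopkins, M.J., and Smith, J.H., Nilpotence and Stable Homotopy Theory I, *Ann. of Math.*, 1988, vol. 128, pp. 207–241.
18. Hopkins, M.J. and Smith, J.H., Nilpotence and Stable Homotopy Theory II, *Ann. of Math.*, 1998, vol. 148, pp. 1–49.
19. Nishida, G., The Nilpotency of Elements of the Stable Homotopy Groups of Spheres, *J. Math. Soc. Japan*, 1973, vol. 25, pp. 707–732.
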